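# The Attainable Convergence Rates of Ideal Balloon Density Estimators

Claude

*Autonomous unpublished manuscript*

SUMMARY: A kernel estimator with an ideal local bandwidth can be exactly unbiased at a point, and its mean squared error there is then $O(n^{-1})$. We determine how much of this gain can survive integration. The setting is a bounded density on $\mathbb R^d$, a bounded, nonnegative, radially nonincreasing kernel, and a nonrandom bandwidth function chosen with knowledge of the density. The mean integrated squared error is always at least of order $n^{-1}\log n$, even with local bandwidth matrices. For kernels with finite variance, bandwidth matrices attain this order at a suitable density in every dimension. For scalar bandwidths and compactly supported kernels, we give a necessary and sufficient condition for a rate $r_n$, with $r_n$ nonincreasing and $nr_n$ nondecreasing, to be attained at some density. In the plane, $n^{-1}(\log n)^2(\log\log n)^\kappa$ is attainable exactly when $\kappa>1$. In three dimensions, $n^{-2/3}(\log n)^\kappa$ is attainable exactly when $\kappa>1/3$. For $d\ge4$, no bounded density permits a rate better than the fixed bandwidth rate $n^{-4/(d+4)}$.

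KEY WORDS: Balloon Estimator, Zero-Bias Bandwidth, Universal Lower Bound, Obstacle Problem.

## 1. INTRODUCTION

Given independent observations $X_1,\dots,X_n$ from a density $f$ on $\mathbb R^d$, the balloon estimator is

$$\hat f(x)=\frac1n\sum_{i=1}^nK_{h(x)}(x-X_i),\qquad K_h(y)=h^{-d}K(y/h).\tag{1}$$

Throughout, $f$ is bounded, and $K$ is a bounded probability density that is a nonincreasing function of $|y|$. We study the ideal mean integrated squared error (MISE)

$$R_n(f)=\inf_{h(\cdot)}E\int(\hat f-f)^2,$$

where the infimum is over all nonrandom measurable $h:\mathbb R^d\to(0,\infty)$. Allowing invertible matrices $H(x)$, with $K_H(y)=|\det H|^{-1}K(H^{-1}y)$, defines $R_n^{\rm mat}(f)\le R_n(f)$. The two risks agree when $d=1$.

Estimators of this form go back to Loftsgaarden and Quesenberry (1965). Terrell and Scott (1992) analyzed scalar and matrix versions by Taylor expansion. For scalar bandwidths, that analysis improves the constant in the rate $n^{-4/(d+4)}$. Taylor expansion misses bandwidths that do not shrink, however. Sain and Scott (2001) showed that where $f$ is convex, a bandwidth independent of $n$ removes the bias altogether and gives pointwise mean squared error (MSE) of order $n^{-1}$; see also Hazelton (1998). They extended the existence argument to several dimensions and noted that their result is not global.

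The closest global result is due to Devroye and Lugosi (2000). They used bias-free bandwidths to obtain ideal $L_1$ error $O(n^{-1/2})$ for a class of convex densities on an interval, and deduced that no data-based rule matches the ideal bandwidth uniformly. For a fixed bandwidth and a nonnegative kernel, in contrast, the univariate $L_1$ error is at least of order $n^{-2/5}$ at every density (Devroye and Penrod, 1984). We know of no earlier determination of the best MISE rate that (1) can have.

The answer is expressed by the following condition on a positive sequence $r_n$:

$$\begin{array}{ll}
d=1:&\displaystyle\liminf_{n}\ nr_n/\log n>0,\\[6pt]
d=2:&\displaystyle\sum_n(\log n)/(n^2r_n)<\infty,\\[6pt]
d=3:&\displaystyle\sum_n(nr_n)^{-3}<\infty,\\[6pt]
d\ge4:&\displaystyle\liminf_n\ n^{4/(d+4)}r_n>0.
\end{array}\tag{2}$$

Section 2 establishes the barrier $n^{-1}\log n$ for bandwidth matrices. Section 3 shows that $R_n(f)$ satisfies (2) for every bounded $f$. These bounds hold at each individual density, and they require no regularity of the bandwidth function. Section 4 proves the converse for compactly supported kernels, and for the normal kernel when $d\ne2$. If $r_n$ satisfies (2), is nonincreasing, and has $nr_n$ nondecreasing, then $R_n(f)=O(r_n)$ for some continuous, compactly supported $f$. We also find the best rate among densities of a given smoothness when $d\le3$. It becomes *slower* as the smoothness increases to two.

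## 2. THE PARAMETRIC RATE IS NEVER GLOBAL

We write $|E|$ for Lebesgue measure. The symbol $\lesssim$ denotes an inequality up to a constant that may depend on $f$, $K$ and $d$. The bias-variance decomposition shows that $R_n$ is nonincreasing and $nR_n$ is nondecreasing. Also $R_n\to0$, because $f\in L_2$. Since the MSE is continuous in the bandwidth, each ideal risk is the integral of the pointwise infimum of the MSE.

Our upper bounds use the intermediate value argument of Sain and Scott (2001) in the following form. If $e\ge0$ and $K_H*f(x)\ge f(x)-e$, then

$$\inf_{t\ge1}\mathrm{MSE}[\hat f(x\mid tH)]\le e^2+\frac{\|K\|_\infty f(x)}{n|\det H|}.\tag{3}$$

Indeed, the variance at $tH$ is at most $\|K\|_\infty K_{tH}*f(x)/(n|\det H|)$. If $K_H*f(x)\le f(x)$, take $t=1$. If $K_H*f(x)>f(x)>0$, increase $t$ until the bias vanishes. Finally, letting $t\to\infty$ shows that the infimum never exceeds $f(x)^2$, which covers the case $f(x)=0$.

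As an illustration, take $f(x)=(1-|x|)_+$ on the line, with $K$ supported in $[-1,1]$. This density is convex on each half-line, so (3) applies with $h=|x|$ and $e=0$. Therefore

$$R_n(f)\lesssim\int_{-1}^1\min\Big\{1,\frac1{n|x|}\Big\}\,dx=O\Big(\frac{\log n}n\Big).$$

The logarithm arises because the zero-bias bandwidths shrink near the mode. No choice of density removes it.

**Theorem 2.1 (The logarithmic barrier)** *There is $c_K>0$, depending only on $K$, such that every bounded density satisfies*

$$\liminf_{n\to\infty}\frac{n}{\log n}R_n^{\rm mat}(f)\ge c_K\|f\|_\infty.$$

Two lemmas are needed. Put $M=\|f\|_\infty$, take a version of $f$ with $0\le f\le M$, and set

$$a=M/2,\qquad A=\{f>a\}.$$

Then $0<|A|\le1/a$.

**Lemma 1 (Reduction)** *Suppose some bandwidth function has MISE at most $R$. Then there are a bandwidth function $H$ on $A$, scalar if the original one is, and a function $\beta\ge0$ vanishing off $A$, such that*

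$$f(x)-a\le\big(K_{H(x)}*f(x)-a\big)_++\beta(x),\qquad x\in A,\tag{4}$$

$$\int\beta^2\le R,\qquad V:=\int_A\frac{dx}{|\det H(x)|}\le C_K\Big(1+\frac{nR}M\Big)+|A|.$$

Proof: Start with the given bandwidth $H$, and let $\beta$ be its absolute bias on $A$. Let $A'=\{x\in A:K_{H(x)}*f(x)\ge a\}$. Inequality (4) is immediate on $A'$. On $A\setminus A'$ we have $f-a\le\beta$, so we may replace $H$ there by the identity.

Choose $\kappa>0$ with $\int_{K<\kappa}K\le1/4$. For $x\in A'$,

$$\int K(y)^2f(x-Hy)\,dy\ge\kappa(a-M/4)=\kappa M/4.$$

Hence $n\,\mathrm{Var}\,\hat f(x)\ge\kappa M/(4|\det H(x)|)-M^2$. Integrate over $A'$ and use $M|A|\le2$. ∎

**Lemma 2 (A quantitative maximum principle)** *For $x\in A$, let $p(x,\cdot)$ be a probability density, jointly measurable, with*

$$p(x,y)\le v(x)<\infty,\qquad\int_{y_1>x_1}p(x,y)\,dy=\tfrac12,\qquad\mathcal V:=\int_Av<\infty.$$

*Let $u,\beta\ge0$ be integrable, finite, and zero off $A$. If $u(x)\le\int p(x,y)u(y)\,dy+\beta(x)$ on $A$, then*

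$$\|u\|_1\le Ce^{C\mathcal V}\|\beta\|_1$$

*for an absolute constant $C$.*

Proof: See Appendix.

Proof of Theorem 2.1: Suppose $R_n^{\rm mat}<R:=c_KM(\log n)/n$, and apply Lemma 1. By Jensen's inequality, Lemma 2 applies with $u=(f-a)_+$, $p(x,y)=K_{H(x)}(x-y)$ and $v=\|K\|_\infty/|\det H|$. If $c_K$ is small enough in terms of $K$, then

$$0<\|u\|_1\le Ce^{C\|K\|_\infty V}(|A|R)^{1/2}\lesssim n^{1/4}\Big(\frac{\log n}{n}\Big)^{1/2}.$$

This can hold for only finitely many $n$. ∎

Remark. In particular, a bandwidth function with zero bias almost everywhere on $\{f>0\}$ must have infinite integrated variance on that set.

**Theorem 2.2 (Attaining the barrier)** *Suppose $K$ has finite variance. In every dimension, the density $f(x)=c(1-|x|^{1/2})_+$ has $R_n^{\rm mat}(f)=O(n^{-1}\log n)$.*

Proof: Let $Z$ have density $K$. We have $\big||1+t|^{1/2}-1-t/2\big|\lesssim t^2$ for all real $t$, so dominated convergence gives

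$$E|1+\sigma Z_1|^{1/2}=1-\sigma^2EZ_1^2/8+o(\sigma^2).$$

Choose $\sigma>0$ small, and then $\tau>0$ small. The matrix $H_0=\mathrm{diag}(\sigma,\tau,\dots,\tau)$ then satisfies $E|e_1+H_0Z|^{1/2}\le1$, where $e_1$ is the first unit vector.

For $0<|x|<1$, put $H=|x|OH_0$, where $O$ is orthogonal and $Oe_1=x/|x|$. Then

$$K_H*f(x)\ge c\big(1-E|x+HZ|^{1/2}\big)\ge f(x).$$

By (3), $R_n^{\rm mat}\lesssim\int_{|x|<1}\min\{1,(n|x|^d)^{-1}\}\,dx=O(n^{-1}\log n)$. ∎

## 3. LOWER BOUNDS FOR SCALAR BANDWIDTHS

Averages over balls are governed by the Laplacian, and this leads to stronger bounds when $d\ge2$.

**Theorem 3.3 (Necessary conditions)** *For every bounded density $f$, the sequence $R_n(f)$ satisfies (2).*

The difficulty is that $f$ may have no derivatives and the bandwidth may vary arbitrarily. We therefore compare $f$ with a family of superharmonic functions that depends on $f$ alone. The family comes from the penalty method for the obstacle problem (Kinderlehrer and Stampacchia, 1980), used here with a cubic penalty.

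Let $\Omega$ be the union of all open balls on which the average of $f$ exceeds $a$. By Lebesgue's differentiation theorem, $\Omega$ contains almost every point of $A$. By the Vitali covering lemma, $|\Omega|\le3^d/a$. For $\lambda>0$ define

$$J(\lambda)=\min_{w\in H_0^1(\Omega)}\ \frac12\int_\Omega|\nabla w|^2+\frac\lambda3\int_\Omega(f-a-w)_+^3.$$

Poincaré's inequality holds because $|\Omega|<\infty$, so there is a unique minimizer $w=w_\lambda$. Truncation shows that $0\le w\le a$. Put $z=z_\lambda=(f-a-w)_+$ on $\Omega$ and $z=0$ elsewhere. Then $z$ vanishes off $A$, and the Euler equation is

$$-\Delta w=\lambda z^2\quad\text{in }\Omega.\tag{5}$$

The function $J$ is positive, nondecreasing and concave, and hence locally absolutely continuous. Moreover,

$$J'(\lambda)=\frac13\int z^3\quad\text{for a.e. }\lambda,\qquad J(\lambda)\le\frac a2\,\lambda\int z^2.\tag{6}$$

The first relation follows from $J(\lambda')\le J(\lambda)+(\lambda'-\lambda)\int z_\lambda^3/3$, valid for all $\lambda'>0$. For the second, test (5) with $w$ to get $J=\lambda\int z^2(w/2+z/3)$, and note that $w+z\le a$.

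Theorem 2.1 and monotonicity give $nR_n\ge R_1>0$. Apply Lemma 1 with $R=2R_n$ to obtain $h$ and $\beta$ satisfying (4), with

$$\int\beta^2\le2R_n,\qquad V=\int_Ah^{-d}\lesssim nR_n.$$

**Lemma 3 (Comparison)** *There are constants $c_0,C_0>0$, independent of $n$ and $\lambda$, with the following property. If $1\le\lambda\le\lambda_n:=c_0/R_n$, then*

$$J(\lambda)\le2a\lambda\int_A\zeta^2,\qquad\text{where }\ \zeta=\min\Big\{z,\frac{C_0}{\lambda h^2}\Big\}.\tag{7}$$

Proof: See Appendix.

Proof of Theorem 3.3: The case $d=1$ is Theorem 2.1. Since $\lambda_n\uparrow\infty$, we may restrict attention to $n\ge n_0$, where $\lambda_{n_0}\ge1$.

*The case $d\ge4$.* Take $\lambda=\lambda_n$ in (7). Hölder's inequality on $A$ gives

$$J(1)\lesssim\lambda_n^{-1}\int_Ah^{-4}\lesssim R_nV^{4/d}\lesssim n^{4/d}R_n^{1+4/d},$$

which is the assertion.

*The case $d=3$.* We have $\int_A\zeta^{3/2}\lesssim\lambda^{-3/2}V$. By (6), (7) and Hölder's inequality,

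$$J^3\lesssim\lambda^3\Big(\int_A\zeta^{3/2}\Big)^2\int z^3\lesssim V^2J'$$

almost everywhere on $[1,\lambda_n]$. Thus $-(J^{-2})'\gtrsim\lambda_n^2/n^2$ there. Integrate over $[\lambda_{n-1},\lambda_n]$ and sum:

$$\sum_{n>n_0}\frac{\lambda_n^3-\lambda_{n-1}^3}{n^2}\le3\sum_{n>n_0}\frac{\lambda_n^2(\lambda_n-\lambda_{n-1})}{n^2}\lesssim J(1)^{-2}.$$

Use $2n^{-2}\ge\sum_{m\ge n}m^{-3}$ and exchange the order of summation. The result is $\sum_m\lambda_m^3/m^3<\infty$, as required.

*The case $d=2$.* Fix $\eta>0$, and split the integral in (7) according to whether $z>\eta J(\lambda)$. After division by $J$, and with $\mu=\lambda J(\lambda)$, we obtain

$$1\lesssim\frac{\lambda J'}{\eta J^2}+\int_A\min\Big\{\mu\eta^2,\frac1{\mu h^4}\Big\}\,dx,\tag{8}$$

with a constant independent of $\eta$. Because $J$ is nondecreasing, $d\lambda/\lambda\le d\mu/\mu$. Also,

$$\int_0^\infty\min\Big\{\mu\eta^2,\frac1{\mu h^4}\Big\}\frac{d\mu}\mu=\frac{2\eta}{h^2}.$$

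Let $1<\Lambda\le\lambda_n$. Integrating (8) against $d\lambda/\lambda$ over $[\Lambda^{1/2},\Lambda]$ gives

$$\log\Lambda\lesssim\frac1\eta\Big[\frac1{J(\Lambda^{1/2})}-\frac1{J(\Lambda)}\Big]+\eta V.$$

Optimizing over $\eta$,

$$\frac{(\log\Lambda)^2}{nR_n}\lesssim\frac1{J(\Lambda^{1/2})}-\frac1{J(\Lambda)}.\tag{9}$$

Put $m_j=2^{2^j}$. If $nr_n$ is nondecreasing, grouping the terms with $m_j\le n<m_{j+1}$ shows that

$$\sum_n\frac{\log n}{n^2r_n}<\infty\iff\sum_j\frac{4^j}{m_jr_{m_j}}<\infty.\tag{10}$$

Consider the second series with $r_n=R_n$ and $j\ge2$. If $\lambda_{m_j}<m_j^{1/2}$, its $j$th term is at most $4^j/(c_0m_j^{1/2})$, which is summable. Otherwise apply (9) with $n=m_j$ and $\Lambda=m_{j-1}$. The term is then at most a constant times $1/J(m_{j-2})-1/J(m_{j-1})$, and these differences telescope. ∎

For $0<s\le2$, say that a bounded continuous $f$ has *smoothness $s$* if

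$$|f(x+y)+f(x-y)-2f(x)|\lesssim|y|^s\quad\text{for all }x,y.$$

**Theorem 3.4 (The cost of smoothness)** *Let $d\le3$ and $\max(0,2-d)<s\le2$. Every density of smoothness $s$ satisfies*

$$R_n(f)\gtrsim n^{-(2+s)/(d+2s)}.$$

Proof: Let $\varphi$ be a smooth radial probability density supported in the unit ball, and put $f_\delta=f*\varphi_\delta$. Both $\varphi$ and $\Delta\varphi$ are even, and $\int\Delta\varphi=0$. Hence, for some $C_1\ge1$,

$$|f_\delta-f|\le C_1\delta^s,\qquad|\Delta f_\delta|\le C_1\delta^{s-2}.$$

Take $\delta=\lambda^{-1/(2+s)}$ and $\psi=f_\delta-a-2C_1\delta^s$. The set $\{\psi\ge0\}$ is a compact subset of $A$, and $A\subset\Omega$ by continuity. Therefore $(\psi-w)_+\in H_0^1(\Omega)$.

Where $\psi>w$ we have $z\ge C_1\delta^s$, and so

$$-\Delta(\psi-w)\le C_1\delta^{s-2}-\lambda C_1^2\delta^{2s}\le0.$$

Testing with $(\psi-w)_+$ shows that $\psi\le w$. Thus $z\le3C_1\delta^s$. At $\lambda=\lambda_n$, (7) now gives

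$$J(1)\lesssim\lambda\|z\|_\infty^{2-d/2}\int_A\zeta^{d/2}\lesssim\lambda^{-(d-2+s)/(2+s)}V\lesssim nR_n^{(d+2s)/(2+s)}.\qquad∎$$

## 4. DENSITIES THAT ATTAIN THE BOUNDS

The triangular density is convex away from a single point. Our multivariate examples are subharmonic away from a Cantor set. That set must be small to keep the variance down, yet large enough to carry a bounded potential. The second requirement is the classical capacity criterion for Cantor sets (Carleson, 1967), which appears below as a summability hypothesis.

**Theorem 4.5 (Cantor potentials)** *Let $d\le3$. Suppose that $N_0=1$, that $N_{k+1}/N_k\in\{1,2,\dots,2^d\}$, and that $\sum_k2^{k(d-2)}/N_k<\infty$. There is a continuous, compactly supported density $f$ such that, for every compactly supported $K$,*

$$R_n(f)\lesssim\frac{2^{-k(4-d)}}{N_k}+\frac1n\sum_{j\le k}N_j\qquad\text{for all }n\ge1,\ k\ge0.\tag{11}$$

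*If also $N_j\lesssim2^{-\gamma(k-j)}N_k$ for all $j\le k$ and some $\gamma\in(0,d]$, then (11) holds for the normal kernel.*

Proof: Start from the closed unit cube. In each retained cube of side $2^{-k}$, retain $N_{k+1}/N_k$ of the dyadic children. Let $F$ be the limit set, and let $\nu$ be the law of the point obtained by choosing retained children uniformly at random. Write $D(x)=\mathrm{dist}(x,F)$. Counting cubes gives

$$\nu(B(x,2^{-k}))\lesssim1/N_k,\qquad|\{D\le2^{-k}\}|\lesssim N_k2^{-kd}.\tag{12}$$

Let $\Gamma$ be the radial fundamental solution of $-\Delta$, and put $U=\Gamma*\nu$. By (12), truncating $\Gamma$ from above at its value on the sphere of radius $2^{-k}$ changes $U$ by $O(\sum_{j\ge k}2^{j(d-2)}/N_j)$, uniformly in $x$. Thus $U$ is continuous.

At infinity, $U$ tends to $0$ if $d=3$ and to $-\infty$ otherwise. Choose $t_0$ strictly between this limit and $\max U$. Take a smooth convex function $\chi$ with $0\le\chi'\le1$ that vanishes exactly on $(-\infty,t_0]$. Set $f=c\chi(U)$, where $c$ normalizes the integral.

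The function

$$G_h=\Gamma-K_h*\Gamma=h^{2-d}G_1(\cdot/h)$$

is nonnegative, because $\Gamma$ is superharmonic. By Jensen's inequality,

$$K_h*f\ge c\chi(U-G_h*\nu)\ge f-c\,G_h*\nu.\tag{13}$$

Rescale $K$ so that its support lies in the unit ball. By the mean value property, $G_h(y)=0$ for $|y|\ge h$. Moreover $G_1\in L_2$, because $d\le3$.

Put $\delta=2^{-k}$, and apply (3) and (13) with the bandwidth $g(x)=\max\{D(x),\delta\}$. The error term in (13) vanishes where $D\ge\delta$. By the Cauchy–Schwarz inequality, its squared integral is at most a constant times

$$\|G_\delta*\nu\|_2^2\le\|G_\delta\|_2^2\,\sup_x\nu(B(x,\delta))\lesssim\delta^{4-d}/N_k.$$

Splitting according to the dyadic size of $D$ and using (12) gives $\int fg^{-d}\lesssim\sum_{j\le k}N_j$. This proves (11). The normal kernel is treated in the Appendix. ∎

**Theorem 4.6 (The attainable rates)**

*(a) Let $K$ be compactly supported, or let $K$ be normal and $d\ne2$. Let $r_n>0$ be nonincreasing, with $nr_n$ nondecreasing. A bounded density with $R_n(f)=O(r_n)$ exists if and only if $r_n$ satisfies (2). The density can then be taken continuous and compactly supported.*

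*(b) Let $K$ be compactly supported or normal, let $d\le3$, and let $\max(0,2-d)<s\le2$. Some density of smoothness $s$ has $R_n(f)$ of exact order $n^{-(2+s)/(d+2s)}$.*

Proof: See Appendix.

Remark 1. In two and three dimensions there is no fastest rate. The series in (2) converges for $r_n=n^{-1}(\log n)^2(\log\log n)^\kappa$ and $d=2$ exactly when $\kappa>1$. It converges for $r_n=n^{-2/3}(\log n)^\kappa$ and $d=3$ exactly when $\kappa>1/3$.

Remark 2. The exponent $(2+s)/(d+2s)$ decreases in $s$ and equals $4/(d+4)$ at $s=2$. A global improvement in rate is therefore impossible at any density with bounded second derivatives.

## 5. DISCUSSION

For compactly supported kernels and bounded densities, the best rates compare as follows.

| Dimension | Fixed bandwidth, smooth $f$ | Ideal scalar bandwidth, best $f$ | Ideal matrix bandwidth, best $f$ |
|---|---|---|---|
| $1$ | $n^{-4/5}$ | $n^{-1}\log n$ | $n^{-1}\log n$ |
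| $2$ | $n^{-2/3}$ | $n^{-1}(\log n)^2(\log\log n)^\kappa$, any $\kappa>1$ | $n^{-1}\log n$ |
| $3$ | $n^{-4/7}$ | $n^{-2/3}(\log n)^\kappa$, any $\kappa>1/3$ | $n^{-1}\log n$ |
| $\ge4$ | $n^{-4/(d+4)}$ | $n^{-4/(d+4)}$ | $n^{-1}\log n$ |

Zero-bias bandwidths exist in every dimension, but with a scalar bandwidth their effect on the global rate ends at dimension three. The last column shows that the obstruction in higher dimensions is the spherical shape of the window.

By conditioning, the lower bounds also apply to bandwidths chosen from an independent pilot sample of any size. They do not cover bandwidths computed from the same observations that appear in (1). The upper bounds concern ideal bandwidths, and we make no claim that a data-based rule attains them. We have not determined whether the planar condition in (2) is sufficient for the normal kernel.

## APPENDIX

**Proof of Lemma 2:** Assume $\|u\|_1>0$. For $t\ge0$ put

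$$I(t)=\int(u-t)_+,\qquad\rho(t)=\int_{0<u\le t}v,$$

and let $L=2200$.

*Step 1: choosing a level.* Choose $t_0$ at which $I(t)e^{L\rho(t)}$ is at least half of its supremum. Then $\|u\|_1\le2e^{L\mathcal V}I(t_0)$. By Jensen's inequality, $(u-t_0)_+$ satisfies the hypothesis with the same $\beta$. Replace $u$ by this function, and multiply $u$ and $\beta$ by a common constant. We may then assume

$$\|u\|_1=1,\qquad I(t)\le2e^{-L\rho(t)}\quad(t\ge0).\tag{14}$$

It suffices to prove that $b:=\|\beta\|_1\ge e^{-11\mathcal V}/1056$, so suppose $b\le1/8$.

Choose $\tau>0$ with $I(\tau)=1/2$. By (14), $\rho(\tau)\le1/8$. Since $u\le v+\beta$ on $A$, we get $\int_{u\le\tau}u\le1/4$. Put $S=\{u>\tau\}$ and $W=\{u>\tau/2\}$. The identity $1=\int_{u\le\tau}u+\tau|S|+I(\tau)$ gives

$$\tau|S|\ge1/4,\qquad|W|\le2/\tau\le8|S|.\tag{15}$$

For $x\in S$ write $\rho_x=\rho(u(x))$ and $W_x=\{y\in W:u(y)\le u(x)\}$, so that $\int_{W_x}v\le\rho_x\le\mathcal V$. The integral of $v$ over $\{x\in S:\rho_x\le t\}$ is at most $t$. Hence

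$$\int_Sv(x)e^{-c\rho_x}\,dx\le1/c\qquad(c>0).\tag{16}$$

*Step 2: a chain that moves to the right.* Let $Y_0,Y_1,\dots$ be the Markov chain with transition density $q(x,y)=2p(x,y)1\{y_1>x_1\}$. Stop it at its first exit time $T$ from $W$. For $E\subset W$ write $Q_Eg(x)=\int_Eq(x,y)g(y)\,dy$.

The first coordinates increase along every path. The integral of a product of $k$ copies of $v$ over ordered $k$-tuples in $E$ is $(\int_Ev)^k/k!$. Therefore, if $\int_Ev\le r$, $g\ge0$ and $k\ge1$,

$$Q_E^kv(x)\le v(x)\frac{(2r)^k}{k!},\qquad Q_E^kg(x)\le2v(x)\frac{(2r)^{k-1}}{(k-1)!}\int_Eg.\tag{17}$$

Taking $E=W$ and $g=1$ shows that $T<\infty$ almost surely.

For the chain started at $x\in S$, let $\mathcal E_x$ be the event that $Y_0,\dots,Y_{T-1}\in W_x$. By (17),

$$E_x[2^T;\mathcal E_x]\le\sum_{k\ge0}2^{k+1}Q_{W_x}^k1(x)\le2+8|W|v(x)e^{4\rho_x}.\tag{18}$$

Next, with $x$ fixed, let $g=(u(x)-u)_+$. For $y\in W_x$, the hypothesis gives

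$$\begin{aligned}
g(y)&\ge\int p(y,y')g(y')\,dy'-v(y)I(u(x))-\beta(y)\\
&\ge\tfrac12Q_{W_x}g(y)+\tfrac\tau4P_y(T=1)-v(y)I(u(x))-\beta(y).
\end{aligned}$$

The second line uses $p\ge q/2$ and the fact that $g\ge\tau/2$ off $W$. Iterate this inequality starting from $g(x)=0$, and discard the nonnegative remainder. With (17), this yields

$$\begin{aligned}
\frac\tau2E_x[2^{-T};\mathcal E_x]&\le\sum_{k\ge0}2^{-k}Q_{W_x}^k\big[I(u(x))v+\beta\big](x)\\
&\le\beta(x)+v(x)e^{\rho_x}\big[I(u(x))+b\big].
\end{aligned}\tag{19}$$

*Step 3: splitting a path at its maximum.* Let $\mathbf E$ denote integration over paths when $Y_0$ has Lebesgue measure on $S$, so that $\mathbf E1=|S|$. Let $\sigma<T$ be the first time at which $u(Y_k)$ attains its maximum along the path. If $Y_\sigma=x$, then $x\in S$, and all states before time $T$ lie in $W_x$.

The initial segments of length $k$ that lie in $W_x$ and arrive at $x$ have total density at most $(2\rho_x)^k/k!$, by the same ordered integration as in (17). Summing over $k$ and using the Markov property, we find for nonnegative $\phi$ and $\psi$ that

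$$\mathbf E[\phi(Y_\sigma)\psi(T-\sigma)]\le\int_Se^{2\rho_x}\phi(x)\,E_x[\psi(T);\mathcal E_x]\,dx.$$

By (15), (16) and (18),

$$\mathbf E\big[e^{-7\rho_{Y_\sigma}}2^{T-\sigma}\big]\le2|S|+8|W|\le66|S|.$$

By (14), (16) and (19),

$$\mathbf E\big[e^{7\rho_{Y_\sigma}}2^{\sigma-T}\big]\le\frac2\tau\Big[(e^{9\mathcal V}+\mathcal Ve^{10\mathcal V})b+\frac2{L-10}\Big]\le\frac2\tau\Big[e^{11\mathcal V}b+\frac2{L-10}\Big].$$

The product of these two integrals is at least $|S|^2$, by the Cauchy–Schwarz inequality. Thus

$$\frac14\le\tau|S|\le132\,e^{11\mathcal V}b+\frac{264}{2190}.$$

Since $264/2190<1/8$, the required lower bound on $b$ follows. ∎

**Proof of Lemma 3:** Write $\mathcal A_rg(x)$ for the average of $g$ over $B(x,r)$, and put

$$z^*=\sup_{r>0}\big(\mathcal A_rz^{3/2}\big)^{2/3}.$$

The Hardy–Littlewood maximal operator is bounded on $L_{4/3}$ (Stein, 1970), so $\|z^*\|_2\le C_d\|z\|_2$. Fix $\varepsilon\in(0,1)$ with $2\varepsilon C_d\le1/4$. We claim that, for $x\in\Omega$ and $r>0$,

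$$\mathcal A_rf(x)-a\le w(x)+\min\Big\{z^*(x),\ \varepsilon z^*(x)+\frac{C}{\lambda r^2}\Big\},\tag{20}$$

where $C$ depends only on $d$.

If $B(x,r)\not\subset\Omega$, the left side is nonpositive by the definition of $\Omega$, and (20) holds.

Suppose $B(x,r)\subset\Omega$. The right side of (5) is bounded, so $w$ is continuous in $\Omega$. Green's formula gives

$$\mathcal A_rw(x)=w(x)-\lambda r^2\int_{|y|<1}G^\circ(y)\,z(x+ry)^2\,dy,$$

where $G^\circ=\Gamma-\mathcal A_1\Gamma$. This function is nonnegative. For each $\theta<1$, it is at least some $c_\theta>0$ on $\{|y|\le\theta\}$.

Since $f-a\le w+z$ in $\Omega$, the first bound in (20) follows from $\mathcal A_rz\le z^*$. For the second, choose $\theta<1$ with $(1-\theta^d)^{1/3}\le\varepsilon$. By Hölder's inequality, the shell $\theta r<|y-x|<r$ contributes at most $\varepsilon z^*(x)$ to $\mathcal A_rz(x)$. Let $\omega$ be the volume of the unit ball. The inner part of $\mathcal A_rz(x)$, together with the negative term in Green's formula, contributes at most

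$$\int_{|y|\le\theta}\big[\omega^{-1}z(x+ry)-c_\theta\lambda r^2z(x+ry)^2\big]\,dy\le\frac1{4\omega c_\theta\lambda r^2}.$$

The last step maximizes the quadratic in $z$. This proves (20).

Because $K$ is radially nonincreasing, $K_h*f=\int\mathcal A_{th}f\,\pi(dt)$ for a probability measure $\pi$ on $(0,\infty)$. Choose $t_1>0$ with $\pi((0,t_1))\le\varepsilon$. Use the first bound in (20) for $t<t_1$ and the second for $t\ge t_1$. With $C_0=C/t_1^2$, we obtain

$$K_h*f(x)-a\le w(x)+2\varepsilon z^*(x)+\frac{C_0}{\lambda h^2}.$$

The right side is nonnegative. Inequality (4) therefore implies $z-\zeta\le\beta+2\varepsilon z^*$ almost everywhere on $A$. Setting $\zeta=0$ off $A$,

$$\|z-\zeta\|_2\le(2R_n)^{1/2}+\tfrac14\|z\|_2.$$

Take $c_0=J(1)/(16a)$. For $1\le\lambda\le c_0/R_n$, (6) gives $\|z\|_2^2\ge2J(1)/(a\lambda)\ge32R_n$. Hence $\|\zeta\|_2\ge\|z\|_2/2$, and (7) follows from (6). ∎

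**Proof of Theorem 4.5 for the normal kernel:** Inequality (13) still holds, now with $G_1=\frac12\int_0^1K_{\sqrt t}\,dt$. This function is square integrable, and on $|y|\ge1$ it is $O(|y|^{-p})$ for every $p$.

Put $\delta=2^{-k}$ and $\alpha=\gamma/(2d)$. Use the bandwidth $g=\delta$ where $D<\delta$, and $g=D(\delta/D)^\alpha$ elsewhere. By (12) and the growth assumption,

$$\int fg^{-d}\lesssim\sum_{j\le k}N_j2^{(k-j)\gamma/2}\lesssim N_k.$$

For $r\ge\delta$, counting cubes of generation $k$ gives

$$\nu(B(x,r))\lesssim(r/\delta)^d/N_k,\qquad|\{D\le r\}|\lesssim N_kr^d.\tag{21}$$

The Cauchy–Schwarz inequality with weight $(1+|y|/\delta)^{-d-1}$ and the first bound in (21) again give $\|G_\delta*\nu\|_2^2\lesssim\delta^{4-d}/N_k$. This handles the region $D<\delta$.

Where $D\ge\delta$ we have $\delta\le g\le D$. Summing over dyadic shells about $x$, and taking $p$ large,

$$G_g*\nu(x)\lesssim g^{2-d}\Big(\frac gD\Big)^p\frac{(D/\delta)^d}{N_k}\lesssim\frac{\delta^{2-d}}{N_k}\Big(\frac\delta D\Big)^d.$$

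By the second bound in (21), the square of this has integral $O(\delta^{4-d}/N_k)$ over $\{D\ge\delta\}$. Now apply (3). ∎

**Proof of Theorem 4.6:** (a) Necessity follows from Theorem 3.3. For sufficiency, use Theorem 2.2 when $d=1$. When $d\ge4$, use a smooth, compactly supported density and the fixed bandwidth $n^{-1/(d+4)}$.

*The case $d=2$.* Put $v_j=m_jr_{m_j}$, so that $\sum_j4^j/v_j<\infty$ by (10). Define

$$\theta_k=\sum_{j\ge0}\frac{2^j}{v_j}\,2^{-k/2^j},\qquad N_k=2^{\lfloor\log_2(\theta_0/\theta_k)\rfloor}.$$

Since $1\le\theta_k/\theta_{k+1}\le2$, the ratios $N_{k+1}/N_k$ lie in $\{1,2\}$. Also,

$$\sum_k1/N_k\lesssim\sum_k\theta_k\lesssim\sum_j4^j/v_j<\infty,$$

so Theorem 4.5 applies.

For $m_j\le n<m_{j+1}$, take $k=2^j$. Then $4^{-k}<1/n\lesssim r_n$. Since $\theta_k\ge2^{j-1}/v_j$, we also have

$$\sum_{i\le k}N_i\le(k+1)N_k\lesssim v_j\le nr_n.$$

Thus (11) gives $R_n=O(r_n)$.

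*The case $d=3$.* By Cauchy condensation, the numbers $b_j=4^{-j}r_{2^j}^{-3}$ are summable. Put $\alpha_j=c\sum_{i\ge0}2^{-|i-j|/4}b_i$, with $c$ chosen so that $\alpha_0=1$. Then

$$\sum_j\alpha_j<\infty,\qquad\alpha_j\ge cb_j,\qquad|\log_2(\alpha_{j+1}/\alpha_j)|\le1/4.$$

Define

$$k_j=\frac{j+2\log_2\alpha_j}3,\qquad\ell_j=\frac{j-\log_2\alpha_j}3.$$

The increments of $k_j$ lie in $[1/6,1/2]$, and those of $\ell_j$ lie in $[1/4,5/12]$. The piecewise linear function $\ell$ with $\ell(k_j)=\ell_j$ therefore has $\ell(0)=0$ and slopes in $[1/2,5/2]$.

Set $N_k=2^{\lfloor\ell(k)\rfloor}$. The ratios $N_{k+1}/N_k$ lie in $\{1,2,4,8\}$, and the growth condition of Theorem 4.5 holds with $\gamma=1/2$. Because $2^{k_j-\ell_j}=\alpha_j$, we have $\sum_k2^k/N_k\lesssim\sum_j\alpha_j<\infty$.

For $2^j\le n<2^{j+1}$, take $k=\lceil k_j\rceil$ in (11). This gives

$$R_n\lesssim2^{-k_j-\ell_j}+2^{\ell_j-j}=2\cdot2^{-2j/3}\alpha_j^{-1/3}\lesssim r_{2^j}\le2r_n.$$

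(b) The lower bound is Theorem 3.4. For $s=2$, a smooth, compactly supported density gives the upper bound.

For $s<2$, apply Theorem 4.5 with $\gamma=d-2+s\in(0,d)$ and $N_k=2^{\lfloor\gamma k\rfloor}$. Then

$$R_n\lesssim2^{-k(2+s)}+2^{\gamma k}/n,$$

and choosing $2^k$ of order $n^{1/(d+2s)}$ gives the stated rate.

It remains to check that $f=c\chi(U)$ has smoothness $s$. With $\varphi$ as in the proof of Theorem 3.4, put

$$\Gamma_j=\Gamma*\varphi_{2^{-j-1}}-\Gamma*\varphi_{2^{-j}}=2^{j(d-2)}\Gamma_0(2^j\,\cdot).$$

The function $\Gamma_0$ is smooth and supported in the unit ball. We have $U=U*\varphi+\sum_{j\ge0}\Gamma_j*\nu$, and the first term is smooth. By (12), the derivatives of order $m=0,1,2$ of $\Gamma_j*\nu$ are uniformly $O(2^{j(m-s)})$.

On bounded sets, the second differences of $U$ with increment $y$ are therefore at most a constant times

$$\sum_{j\ge0}2^{-js}\min\{1,4^j|y|^2\}\lesssim|y|^s.$$

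Likewise, its first differences are at most a constant times $\sum_j2^{-js}\min\{1,2^j|y|\}\lesssim|y|^{s/2}$. Taylor's formula for $\chi$ now bounds the second differences of $f$ by $O(|y|^s)$ on bounded sets. Since $f$ is bounded and compactly supported, the bound holds everywhere. ∎

## REFERENCES

Carleson, L. (1967), *Selected Problems on Exceptional Sets*, Princeton: Van Nostrand.

Devroye, L. and Lugosi, G. (2000), "Variable Kernel Estimates: On the Impossibility of Tuning the Parameters," in *High Dimensional Probability II*, eds. E. Giné, D.M. Mason and J.A. Wellner, Boston: Birkhäuser.

Devroye, L. and Penrod, C.S. (1984), "Distribution-Free Lower Bounds in Density Estimation," *The Annals of Statistics*, **12**, 1250-1262.

Hazelton, M. (1998), "Bias Annihilating Bandwidths for Kernel Density Estimation at a Point," *Statistics and Probability Letters*, **38**, 305-309.

Kinderlehrer, D. and Stampacchia, G. (1980), *An Introduction to Variational Inequalities and Their Applications*, New York: Academic Press.

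Loftsgaarden, D.O. and Quesenberry, C.P. (1965), "A Nonparametric Estimate of a Multivariate Density Function," *Annals of Mathematical Statistics*, **36**, 1049-1051.

Sain, S.R. and Scott, D.W. (2001), "Zero-Bias Locally Adaptive Density Estimators," manuscript dated May 1, 2001.

Stein, E.M. (1970), *Singular Integrals and Differentiability Properties of Functions*, Princeton: Princeton University Press.

Terrell, G.R. and Scott, D.W. (1992), "Variable Kernel Density Estimation," *The Annals of Statistics*, **20**, 1236-1265.
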